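\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1.25in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{exa}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Subgroup Treatment Effect Bounds by Trimming Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The effect of a program on people who would fare badly without it is not identified. Kaji and Cao (2023) bounded this effect sharply, along with its monotone convex transformations, by means of optimal transport duality. We give a short, self-contained proof. It applies the elementary trimming inequality to a nested family of subgroups and integrates once. Upper and lower bounds come out together, and the outcomes may have atoms and infinite means.
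\end{abstract}

\section{Introduction}

An antipoverty program is judged largely by what it does for those who would otherwise be poor. An experiment cannot say which of the treated these people are, because it reveals the distributions of the control outcome $Y_0$ and the treated outcome $Y_1$ but not how the two are paired.

\citet{kc} determined how much can be learned nonetheless. With $U$ the rank of $Y_0$, they studied the \emph{subgroup treatment effect (STE)},
\[
 \E[Y_1-Y_0\mid a<U<b],
\]
and, for monotone convex $f$, the more general \emph{subgroup welfare},
\[
 \E[f(Y_1-Y_0)\one\{a<U<b\}].
\]
Their Theorem 2 gives sharp bounds on subgroup welfare. It contains their STE bounds (Theorem 1) and is equivalent to their stochastic dominance bounds (Theorem 4). To prove it, they solve a transport problem between two intervals of ranks by a rearrangement theorem \citep[Theorem 3.1.2]{rr}. They then obtain dual potentials from \citet{bgms}, show that one potential is monotone, extend both to all ranks, and return from the potentials to optimality. This is done once for each direction of the inequality.

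This paper proves the same theorem from one fact: a group of given size has the smallest mean when it receives the lowest outcomes, and the largest when it receives the highest. The fundamental theorem of calculus writes subgroup welfare as an integral of such totals, taken over the groups
\[
 \{a<U<b\}\cap\{Y_0\le s\},\qquad s\in\R.
\]
These groups are intervals of ranks that \emph{all start at $a$}. Handing out treated outcomes in increasing order from rank $a$ is therefore the worst case for all of them at once, and handing them out in decreasing order is the best case. No transport problem, potential, or conditional distribution is needed.

Both ingredients are classical. The trimming inequality is the bathtub principle \citep[Theorem 1.14]{ll}, known in econometrics through \citet{hm} and \citet{lee}. The integral representation, equation \eqref{eq:ftc} below, is the one with which \citet[Theorem 3.5]{ll} reduce the nonexpansivity of symmetric rearrangement to a linear inequality, and our argument adapts theirs. What we add is the observation that the subgroup restriction can be absorbed into the level sets of this representation, so that it takes no separate step.

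For the whole population, $(a,b)=(0,1)$, the welfare bounds go back to \citet{lorentz}, \citet{css}, and \citet{tchen}. \citet{fp} and \citet{kt} give versions for treatment effects, and \citet[Theorem 3]{cw} remove the assumption of finite means. One could shorten the proof of Kaji and Cao by quoting such a theorem conditionally on the subgroup and then trimming the conditional distribution of $Y_1$. That route needs both trimming and the rearrangement theorem. Ours needs only trimming, and yields the whole-population inequality as a special case.

For completeness we also prove the bounds of Kaji and Cao on the proportions of winners and losers (their Theorems 3 and 5). These extend \citet{makarov}, and \citet{gh} rederive the lower bound by optimal transport. The original argument for validity and sharpness is already elementary, and we only condense it. Our simplification there is that the monotonicity and Lipschitz properties follow from sharpness without calculation.

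Section \ref{sec:exa} explains the idea in two examples, Section \ref{sec:res} states the theorems, and Section \ref{sec:con} concludes. The proofs are in Appendix \ref{sec:proofs}. They do not invoke any of the results cited above.

\section{Motivating Examples}\label{sec:exa}

In both examples the outcome is income, and the subgroup is the fraction $b$ of the population that would be poorest without the program.

\begin{exa}[Net gains of the poor]
Suppose that incomes have finite means. The total control income of the subgroup is known, so only its total treated income is in question. That total is smallest when the subgroup holds the bottom fraction $b$ of treated incomes and largest when it holds the top fraction. The pairing within the subgroup is irrelevant.
\end{exa}

\begin{exa}[Gross gains of the poor]\label{exa:gross}
Now count only the gains, $\max\{Y_1-Y_0,0\}$, so that the pairing matters. A person's gain is the length of the set of poverty lines that she crosses upward, namely the $s$ with $Y_0\le s<Y_1$. We can thus count crossings one line at a time. The members who start at or below $s$ are the poorest fraction $p$ of the population, for some $p\le b$. The fewest of them cross when they hold the bottom fraction $p$ of treated incomes. Preserving ranks achieves this for every line simultaneously, so it minimizes the total gain. Likewise, reversing ranks maximizes it.
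\end{exa}

The general proof is Example \ref{exa:gross} with $f'(Y_1-s)$ in place of the crossing indicator.

\section{Main Results}\label{sec:res}

The three theorems below are due to \citet{kc}, whose numbering we keep.

\subsection{Setting}

The potential outcomes $Y_0$ and $Y_1$ have arbitrary distribution functions $F_0$ and $F_1$ on $\R$. The quantile function $Q_j(v)=\inf\{y:F_j(y)\ge v\}$, $0<v<1$, is nondecreasing and satisfies
\begin{equation}\label{eq:inv}
 Q_j(v)\le y\iff v\le F_j(y).
\end{equation}
In particular, it maps a uniform variable to one with distribution $F_j$. We write $[x]_+=\max\{x,0\}$, $F(y-)$ for a left limit, and $\langle x\rangle=x-\lfloor x\rfloor$ for the fractional part.

An integral \emph{exists} if its positive or its negative part is finite, so infinite values are allowed. Each inequality is asserted whenever its two sides exist.\footnote{The proviso has to cover the bound as well. If $Y_1=Y_0$ is standard Cauchy and $(a,b)=(0,1)$, the STE is zero, while the upper bound in Theorem \ref{thm:ste} has the form $\infty-\infty$.}

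\subsection{Definition of the Subgroup}

The rank $U$ is uniform on $(0,1)$ and satisfies $Y_0=Q_0(U)$; it breaks ties when $F_0$ has atoms. Given any $0\le a<b\le1$, the subgroup is the event
\[
 A=\{a<U<b\}.
\]
A \emph{coupling} is a joint distribution of $(U,Y_1)$ with the prescribed marginals. It determines a joint distribution of $(Y_0,Y_1)$ with marginals $F_0$ and $F_1$. Rotating or reflecting a circle preserves the uniform distribution, so for every $c\in\R$ each of
\begin{equation}\label{eq:rot}
 Y_1=Q_1(\langle U-c\rangle),\qquad Y_1=Q_1(\langle c-U\rangle)
\end{equation}
defines a coupling. These suffice for all claims of sharpness.

\subsection{Subgroup Treatment Effects}

\subsubsection{Statement}

\begin{thm}[Bounds on subgroup treatment effects]\label{thm:ste}
Under every coupling,
\begin{multline*}
 \frac1{b-a}\int_a^b[Q_1(u-a)-Q_0(u)]\,du\le\E[Y_1-Y_0\mid A]\\
 \le\frac1{b-a}\int_a^b[Q_1(1+a-u)-Q_0(u)]\,du.
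\end{multline*}
Each bound is attained by some coupling.
\end{thm}

\subsubsection{Welfare Bounds}

Theorem \ref{thm:ste} is the case $f(x)=x$ of the next result, divided by $b-a$.

\begin{thm}[Bounds on subgroup welfare]\label{thm:wel}
Let $f,g:\R\to\R$ be convex, with $f$ nondecreasing and $g$ nonincreasing. Under every coupling,
\begin{multline}\label{eq:f}
 \int_a^b f(Q_1(u-a)-Q_0(u))\,du\le\E[f(Y_1-Y_0)\one_A]\\
 \le\int_a^b f(Q_1(1+a-u)-Q_0(u))\,du
\end{multline}
and
\begin{multline}\label{eq:g}
 \int_a^b g(Q_1(1-b+u)-Q_0(u))\,du\le\E[g(Y_1-Y_0)\one_A]\\
 \le\int_a^b g(Q_1(b-u)-Q_0(u))\,du.
\end{multline}
Each bound is attained by some coupling.
\end{thm}

As $-g$ ranges over all nondecreasing concave functions, \eqref{eq:g} says that, given $A$,
\[
 Q_1(b-U)-Q_0(U)\preceq_2 Y_1-Y_0\preceq_2 Q_1(1-b+U)-Q_0(U)
\]
in second-order stochastic dominance. This is Theorem 4 of \citet{kc}.

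\subsection{Subgroup Proportions of Winners}

With all suprema taken over $u\in(a,b)$, put
\begin{align*}
 \alpha&=\sup\,[u-a-F_1(Q_0(u))]_+, & \beta&=\sup\,[b-u-1+F_1(Q_0(u)-)]_+,\\
 \bar\alpha&=\sup\,[u-a-F_1(Q_0(u)-)]_+, & \bar\beta&=\sup\,[b-u-1+F_1(Q_0(u))]_+.
\end{align*}

\begin{thm}[Bounds on subgroup proportions of winners and losers]\label{thm:spw}
Under every coupling,
\[
 \frac{\alpha}{b-a}\le P(Y_1>Y_0\mid A)\le1-\frac{\bar\beta}{b-a},\qquad
 \frac{\beta}{b-a}\le P(Y_1<Y_0\mid A)\le1-\frac{\bar\alpha}{b-a}.
\]
Each lower bound is attained, and each upper bound is approached arbitrarily closely. After multiplication by $b-a$, all four bounds are nonincreasing in $a$, nondecreasing in $b$, and $1$-Lipschitz in each.
\end{thm}

The last sentence is the additional assertion of Theorem 5 of \citet{kc}.

\section{Conclusion}\label{sec:con}

The welfare bounds of Kaji and Cao are integrals of trimming bounds. Monotonicity and convexity of $f$ make $f'$ nonnegative and nondecreasing, so trimming applies at each threshold. Monotonicity of $Q_0$ makes the groups at different thresholds nested, so a single coupling is extreme for all of them. This is why integrating the threshold bounds loses no sharpness.

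\appendix
\section{Proofs}\label{sec:proofs}

We begin with the trimming inequality and its standard proof.

\begin{lem}[Trimming]\label{lem:trim}
If $h:\R\to[0,\infty)$ is nondecreasing and $B$ is an event of probability $p$, then
\[
 \int_0^p h(Q_1(v))\,dv\le\E[h(Y_1)\one_B]\le\int_0^p h(Q_1(1-v))\,dv.
\]
\end{lem}

\begin{proof}
The variable $Z=h(Y_1)$ has the distribution of the nondecreasing function $q=h\circ Q_1$ on $(0,1)$. This gives equality if $p$ is $0$ or $1$. Otherwise let $k=q(p)$ and $\ell=q(1-p)$. Then
\begin{align*}
 \E[(k-Z)\one_B]&\le\E\,[k-Z]_+=\int_0^p(k-q(v))\,dv,\\
 \E[(Z-\ell)\one_B]&\le\E\,[Z-\ell]_+=\int_0^p(q(1-v)-\ell)\,dv.
\end{align*}
Cancel $kp$ in the first line and $\ell p$ in the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wel}]
Suppose first that $f$ is bounded below. After subtracting a constant, we may assume $f(-\infty)=0$. The right derivative $f'$ is nonnegative and nondecreasing, and $f(x)=\int_{-\infty}^xf'(t)\,dt$. Equivalently,
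\begin{equation}\label{eq:ftc}
 f(y_1-y_0)=\int_\R f'(y_1-s)\one\{y_0\le s\}\,ds.
\end{equation}
Fix $s$. Since $Q_0$ is nondecreasing, the set $I_s=\{u\in(a,b):Q_0(u)\le s\}$ equals $(a,a+p)$ for some $p\ge0$, up to an endpoint. Lemma \ref{lem:trim} with $h=f'(\,\cdot-s)$, $B=\{U\in I_s\}$, and $v=u-a$ gives
\[
 \int_{I_s}f'(Q_1(u-a)-s)\,du\le\E[f'(Y_1-s)\one\{U\in I_s\}]\le\int_{I_s}f'(Q_1(1+a-u)-s)\,du.
\]
Integrate over $s\in\R$. By Tonelli's theorem and \eqref{eq:ftc}, the three terms become the three terms of \eqref{eq:f}.

For general $f$, each inequality in \eqref{eq:f} has the form $\E[f(S)\one_A]\le\E[f(T)\one_A]$ with $S$ and $T$ not depending on $f$, and it has been proved for $f_n=\max\{f,-n\}$. We may assume that its right side is not $+\infty$. Then $[f(T)]_+\one_A$ is integrable, and monotone convergence gives
\[
 \E[f(S)\one_A]\le\E[f_n(S)\one_A]\le\E[f_n(T)\one_A]\downarrow\E[f(T)\one_A].
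\]

We used only the monotonicity of $Q_0$, so \eqref{eq:f} also holds after the reflection
\begin{equation}\label{eq:refl}
 Y_j\mapsto-Y_j,\quad U\mapsto1-U,\quad (a,b)\mapsto(1-b,1-a),\quad Q_0\mapsto-Q_0(1-\cdot\,).
\end{equation}
This leaves $A$ unchanged and replaces $Q_1$ by $-Q_1(1-\cdot\,)$ outside a countable set. Taking $f(x)=g(-x)$ and substituting $1-u$ for $u$ gives \eqref{eq:g}.

Finally, the two couplings \eqref{eq:rot} attain the lower and upper bounds in \eqref{eq:f} when $c=a$, and those in \eqref{eq:g} when $c=b$.
\end{proof}

This completes the proof of Theorems \ref{thm:ste} and \ref{thm:wel}. The remaining proof uses the same union bound and shifted ranks as \citet{kc}.

\begin{proof}[Proof of Theorem \ref{thm:spw}]
We claim that, over all couplings,
\begin{equation}\label{eq:min}
 \min P(Y_1>Y_0,\,A)=\alpha,\qquad\inf P(Y_1\ge Y_0,\,A)=\bar\alpha.
\end{equation}
Let $u\in(a,b)$. On $\{a<U<u\}$, either $Y_1>Y_0$ or $Y_1\le Q_0(u)$. Likewise, either $Y_1\ge Y_0$ or $Y_1<Q_0(u)$. Hence
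\begin{align*}
 u-a&\le P(Y_1>Y_0,\,A)+F_1(Q_0(u)),\\
 u-a&\le P(Y_1\ge Y_0,\,A)+F_1(Q_0(u)-),
\end{align*}
so the two probabilities are at least $\alpha$ and $\bar\alpha$. Conversely, let $Y_1=Q_1(\langle U-a-\delta\rangle)$ with $\delta\ge0$. On $\{a+\delta<U<b\}$ we have $Y_1=Q_1(U-a-\delta)$. If $\delta=\alpha$, then $U-a-\delta\le F_1(Y_0)$ there, so $Y_1\le Y_0$ by \eqref{eq:inv}. If $\delta>\bar\alpha$, then $U-a-\delta<F_1(Y_0-)$ there, so $Y_1<Y_0$. The rest of $A$ has probability at most $\delta$, which proves \eqref{eq:min}.

Again only the monotonicity of $Q_0$ was used. Since $-Y_1$ has distribution function $y\mapsto1-F_1((-y)-)$, the reflection \eqref{eq:refl} turns \eqref{eq:min} into
\[
 \min P(Y_1<Y_0,\,A)=\beta,\qquad\inf P(Y_1\le Y_0,\,A)=\bar\beta.
\]
The two minima give the lower bounds. The two infima give the upper bounds on taking complements in $A$.

For a fixed coupling and a fixed event $E$, the probability $P(E,\,a<U<b)$ is nonincreasing in $a$, nondecreasing in $b$, and $1$-Lipschitz in each. The set of couplings does not depend on $(a,b)$, so infima and suprema over it inherit these properties.
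\end{proof}

\end{document}
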